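# Independent Learning Against Deviations of Every Degree in $n$-Player Stochastic Games with Unknown Independent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$-player stochastic games in which every player steers a private Markov chain with unknown transitions and sees only its own states, actions and realized rewards. For arbitrary rewards, the known guarantees bound the averaged Nikaido–Isoda gap against a *fixed* policy, and so yield coarse correlated equilibria. We prove the rate $\tilde O(K^{-1/2})$ over $K$ episodes when the comparator in each episode is a *polynomial function of the occupancy measure being played*. One decentralized polynomial-time algorithm achieves this for all degrees at once. For each fixed degree, the bound is polynomial in the local state and action counts and in the size of the coefficients. We need no reachability assumption, shrunk polytope or signaling, and we replace one-step contraction by a bound $\tau$ on the mixing time. Over $T\ge\tau^3$ time steps the rate is $\tilde O(\sqrt{\tau/T})$, which is optimal in $\tau$ and $T$ up to logarithms. With doubling horizons, the empirical distributions of play converge almost surely to the set of exact correlated equilibria.

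## I. Introduction

A learning rule for a large noncooperative game should use only local observations, should avoid costs that grow with the joint state space, and should lead to play that nobody wishes to change. The last requirement has to be weakened for general rewards, because finding a Nash equilibrium (NE) is PPAD-hard [5]. The question is then how rich a family of deviations independent learners can rule out at a fast rate.

We study this question for stochastic games with unknown independent chains, where the players affect one another only through their rewards. The main theorem of Qin and Etesami [1] rules out the deviations that replace all of a player's policies by one fixed policy. Two examples show what this leaves open.

**I) Cyclic Play.** Take rock–paper–scissors with rewards $1,\frac12,0$ for a win, a tie and a loss. Let both players cycle through the three actions in step. No fixed action gains anything, so the averaged Nikaido–Isoda gap of [1] is zero. Yet either player gains $\frac12$ per round by permuting its own actions, which is a deviation of degree one.

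**II) Power Control with Queues.** Let each player's state be the length of a packet queue. A player may ask whether it should have shifted toward a high-power policy in proportion to how often its current policy leaves the buffer full. This is a deviation of degree two. Moreover, if the buffer holds at least three packets and the queue moves by at most one per step, then both the contraction and the nondegeneracy assumptions of [1] fail, even when the queue mixes quickly.

Our goal is to rule out deviations of every degree, assuming only that the chains mix.

### A. Background and Related Work

Games with independent state processes were studied by Altman et al. [4], and Etesami [2] gave learning algorithms for known transitions. For unknown transitions, Qin and Etesami [1, Theorem 1] bound the averaged Nikaido–Isoda gap after $K$ episodes by
$$\tilde O\Big(\sum_{i=1}^n\frac{|S_i|/(1-e^{-1/\tau})+|S_i|^2|A_i|}{\sqrt K}\Big).\tag{1}$$
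Their comparator is fixed and lies in a shrunk polytope. Each episode lasts until every player signals that it has visited all of its state-action pairs.

The strongest subsequent result that we know for this model is by Etesami [3]. It removes the episodes and obtains $\tilde O(T^{-1/2})$ after $T$ time steps. It still uses fixed comparators, one-step contraction and a coverage assumption. Fixed comparators are also the benchmark for episodic adversarial Markov decision processes [6], [7]. For episodic Markov games, Erez et al. [8] consider state-wise action swaps, a different deviation class, and obtain regret $\tilde O(T^{8/9})$ with an unknown model under a reachability condition.

Regret against maps of a convex strategy set, and its link to correlated equilibria, were studied by Stoltz and Lugosi [9]. Efficient algorithms for linear and low-degree maps appear in [10]–[13]. Closest in method to our work, Farina and Perdomo [14] handle polynomial and kernel classes by best responding to calibrated forecasts. These algorithms work on a known strategy set with payoff-vector feedback. Swap regret with bandit feedback has been studied for known finite and combinatorial action sets [15], [16]. In our setting the strategy set is unknown, the feedback is one scalar per step, and the chain is never reset.

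We borrow several ideas:

- Best responding to calibrated forecasts comes from [17], [18], [14].
- Randomizing a forecast so that it passes a given test comes from [19], [14]. Calibration was linked to square-loss regression in [20].
- Exploration driven by a regression oracle comes from [21]. Its log-barrier form over estimated occupancy measures is in [22].
- We use Hellinger arguments in the style of [23], [24], and shifted importance weights as in [25].
- Redirecting poorly known transitions is reminiscent of [26].

To our knowledge, two steps are new. The first is a weighted regression that calibrates forecasts from one reward per episode, with no realizability assumption (Lemma 6). The second is a transition estimate that must mix unless the episode is informative (Lemma 4).

### B. Contributions and Organization

- We bound the averaged Nikaido–Isoda gap against deviations of degree $d$ and coefficient size $\Lambda$ by
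$$\tilde O\Big(\sum_{i=1}^n\Big[\frac{\Lambda|A_i|\sqrt{|S_i|}\,\big(|S_i|^d|A_i|^d+|S_i|\big)}{\sqrt K}+\frac{\tau|S_i|^2|A_i|}{K}\Big]\Big).\tag{2}$$
This holds for all $d$ and $\Lambda$ simultaneously, and the running time depends on neither. Under the hypotheses of [1], it covers every polynomial self-map of the occupancy polytope with an explicit $\Lambda$.
- The case $d=0$, $\Lambda=1$ is the gap of [1], taken over the whole polytope. In that case (2) is at most (1), up to logarithms, whenever (1) is below one. Our episodes have fixed length $O(\tau\log(nK))$, and our assumptions are weaker than those of [1] and [3].
- For arbitrary rewards, we prove almost sure convergence to the set of exact correlated equilibria.

As in [1], the gap is measured with the stationary payoffs of the policies played. Unlike [3], we use a common clock.

Section II states the model, and Section III introduces the dual formulation and the deviations. Section IV gives the algorithm. Sections V and VI contain the finite-time and asymptotic results, and Section VII concludes. The remaining proofs are in Appendices A and B.

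## II. Problem Formulation

Player $i\in[n]$ has a finite state set $S_i$ and a finite action set $A_i$, and we put $Z_i=S_i\times A_i$. Its transition kernel is $P_i(\cdot|z_i)$, $z_i\in Z_i$, and its reward function is $r_i:\prod_jZ_j\to[0,1]$. It knows neither of them. It observes only its own states, actions and realized rewards, and it randomizes privately. The initial state is arbitrary.

**Assumption 1.** Given the past and the current pairs $(z_1,\dots,z_n)$, the next states are independent with laws $P_i(\cdot|z_i)$.

A stationary policy $\pi_i$ induces a chain $P_i^{\pi_i}$ on $S_i$. For a profile $\pi$ of stationary policies, $V_i(\pi)$ denotes the long-run expected average reward of player $i$. We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

**Assumption 2.** There is a known $\tau\ge1$ such that every chain $P_i^{\pi_i}$ has a stationary law $\nu$ with
$$\mathrm{TV}\big(\zeta(P_i^{\pi_i})^t,\nu\big)\le e^{1-t/\tau}\qquad\text{for all initial laws }\zeta\text{ and all }t\ge0.$$

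This follows from the one-step contraction assumed in [1]. It also holds, with $\tau=t_{\rm mix}/\ln2$, whenever the usual mixing times are at most $t_{\rm mix}$. Transient and unreachable states are allowed.

## III. A Dual Formulation and Preliminaries

### A. Occupancy Measures

For a kernel $Q$, let $\Delta_i(Q)$ be the polytope of probability vectors $\rho$ on $Z_i$ such that
$$\sum_a\rho(s',a)=\sum_z\rho(z)Q(s'|z)\qquad\text{for all }s'.$$
Each such $\rho$ induces the policy $\pi^\rho(a|s)\propto\rho(s,a)$, which we take to be uniform at states of zero mass. The state marginal of $\rho$ is stationary for $Q^{\pi^\rho}$.

By Assumption 2, $\mathcal X_i=\Delta_i(P_i)$ is exactly the set of stationary state-action laws of player $i$. Under stationary policies the chains are independent and converge in law. Hence, as in [2],
$$V_i(\pi)=\langle\rho_i,v_i(\rho_{-i})\rangle,\qquad v_i(\rho_{-i})(z_i)=\sum_{z_{-i}}r_i(z_i,z_{-i})\prod_{j\ne i}\rho_j(z_j).$$
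We use the same formula for $v_i$ at arbitrary laws $\rho_j$. The variables of [1] are $q_i(z,s')=\rho_i(z)P_i(s'|z)$.

### B. Polynomial Deviations

**Definition 1.** For an integer $d\ge0$ and a real $\Lambda\ge1$, let $\Phi_i(d,\Lambda)$ be the set of maps $\phi:\mathcal X_i\to\mathcal X_i$ of the form
$$\phi(\rho)=\Theta\rho^{\otimes d}=\sum_{z_1,\dots,z_d\in Z_i}\rho(z_1)\cdots\rho(z_d)\,\Theta(z_1,\dots,z_d),$$
where each column $\Theta(z_1,\dots,z_d)\in\mathbb R^{Z_i}$ has $\ell_1$ norm at most $\Lambda$.

The class $\Phi_i(0,1)$ consists of the constant maps. The classes grow with $d$, because $\sum_z\rho(z)=1$. The deviations in Examples I and II lie in $\Phi_i(1,1)$ and $\Phi_i(2,1)$, respectively. The class $\Phi_i(d,1)$ contains every rule that inspects $d$ independent samples from $\rho$ and then picks an arbitrary stationary policy.

Under the nondegeneracy assumption of [1], the coefficient bound is automatic. We use that assumption only in the next statement.

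**Proposition 1.** Suppose $\sum_aP_i(s'|s,a)\ge\alpha>0$ for all $s,s'$. Then every polynomial map of degree at most $d$ that sends $\mathcal X_i$ into itself belongs to $\Phi_i\big(d,(16|A_i|^2/\alpha)^d\big)$.

### C. Hellinger Distance

Let $D(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2\in[0,2]$. The function $D$ is convex, does not increase under marginalization, and is at most the Kullback–Leibler divergence. Its square root is a metric. We also use the standard inequalities
$$D(p,q)\le\|p-q\|_1\le2\sqrt{D(p,q)},\qquad D(p^{\otimes d},q^{\otimes d})\le d\,D(p,q),\tag{3}$$
$$\langle p,g\rangle\le2\langle q,g\rangle+2\|g\|_\infty D(p,q)\qquad\text{for }g\ge0.\tag{4}$$
The last one follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. The next lemma is a truncated form of Hellinger subadditivity [23], [24].

**Lemma 1.** Let $Q,Q'$ be kernels with $D(Q(\cdot|z),Q'(\cdot|z))\le c(z)$ for all $z$. Fix a stationary policy and an initial law, and let $\mathbf Q,\mathbf Q'$ be the resulting laws of the path $(z_1,\dots,z_t,s_{t+1})$. Then
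$$D(\mathbf Q,\mathbf Q')\le12\,\mathbb E_{\mathbf Q}\min\Big\{\frac12,\sum_{j=1}^tc(z_j)\Big\}.$$

## IV. A Learning Algorithm for Correlated Equilibrium Policies

In each episode, a player forecasts its payoff vector and plays a regularized best response in an estimated model. It chooses the forecast so that no polynomial deviation is correlated with the forecast error.

We describe one player, drop its index, and write episode numbers as subscripts. Products and absolute values of vectors are coordinatewise. The letter $C$ denotes an absolute constant that may change from line to line. Given $K\ge2$, $\gamma\in(0,1)$ and $\beta\in[1/K,1]$, set
$$h=\lceil5\tau\rceil,\qquad L=2h\lceil\log_2(nK)\rceil,\qquad H=2L,\qquad T=KH,$$
$$\iota=\ln\frac{8n|Z|T}{\gamma},\qquad m=40000\,|S|\,\iota.$$
There are $K$ episodes of $H$ steps each. By Assumption 2, every true chain is within total variation $1/40$ of stationarity after $h$ transitions, and within $1/(nK)$ after $L$ or more transitions.

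### A. Transition Estimate

Let $N_k(z)$ and $N_k(z,s')$ count the visits and transitions before episode $k$. Let $s_k^\circ$ be the state in which episode $k$ begins. From every pair, we add $m$ fictitious transitions into $s_k^\circ$:
$$\hat P_k(s'|z)=\frac{N_k(z,s')+m\mathbf 1\{s'=s_k^\circ\}}{N_k(z)+m},\qquad\lambda_k(z)=\frac m{N_k(z)+m},\qquad b_k(z)=4H\min\Big\{1,\frac{\lambda_k(z)}\beta\Big\}.\tag{5}$$
Thus $\hat P_k$ follows the empirical kernel $\bar P_k$ with probability $1-\lambda_k(z)$ and otherwise restarts at $s_k^\circ$. The row $\bar P_k(\cdot|z)$ is arbitrary when $N_k(z)=0$. The vector $b_k$ is an exploration bonus.

### B. Regularized Best Response

Put $\theta(\rho)(z)=\beta/(\rho(z)+\beta)\in(0,1]$. For a forecast $y\in[0,1]^Z$, the player approximately maximizes
$$\langle\rho,y+b_k\rangle+2\beta\sum_z\ln(\rho(z)+\beta)$$
over $\Delta(\hat P_k)$. More precisely, a deterministic solver returns $B_k(y)\in\Delta(\hat P_k)$ such that
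$$\big\langle\mu-B_k(y),\;y+b_k+2\theta(B_k(y))\big\rangle\le\beta\qquad\text{for all }\mu\in\Delta(\hat P_k).\tag{6}$$
The objective is concave and $(2/\beta)$-smooth, and (6) says that its Frank–Wolfe gap is at most $\beta$. So $O(\beta^{-2})$ linear programs suffice [28, Theorem 2].

### C. Payoff Forecasts

Let $\mathcal W_d$ be the set of *tests* $w(\rho)=W\rho^{\otimes d}+c\rho$, where the scalar $c$ and all entries of $W\in\mathbb R^{Z\times Z^d}$ lie in $[-\frac12,\frac12]$. A test has $M_d=|Z|^{d+1}+1$ parameters, and $\|w(\rho)\|_\infty\le1$ for every probability vector $\rho$ on $Z$.

The player runs an online regression with inputs $(\hat\rho_k,z_k)$, consisting of a probability vector and a pair, and with targets $\xi_k\in[-1,1]$.

**Lemma 2.** There are predictors $f_k(\rho,z)\in[-1,1]$ that depend only on the first $k-1$ examples and can be evaluated with $\mathrm{poly}(|Z|,K)$ arithmetic operations, such that for every data sequence, every $d\le K$ and every $w\in\mathcal W_d$,
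$$\sum_{k=1}^K\big(\xi_k-f_k(\hat\rho_k,z_k)\big)^2\le\sum_{k=1}^K\big(\xi_k-\theta(\hat\rho_k)(z_k)\,w(\hat\rho_k)(z_k)\big)^2+CM_d\,\iota.$$

Define $F_k(y)(z)=B_k(y)(z)\,f_k(B_k(y),z)$, so that $\|F_k(y)\|_2\le\|F_k(y)\|_1\le1$. With $J=|Z|K^2$, compute
$$y^{(1)}=0,\qquad y^{(j+1)}=\mathrm{Proj}_{[0,1]^Z}\big(y^{(j)}+F_k(y^{(j)})/K\big),\qquad j\le J.\tag{7}$$
For every $v\in[0,1]^Z$,
$$\|y^{(j+1)}-v\|_2^2\le\|y^{(j)}-v\|_2^2-\tfrac2K\langle F_k(y^{(j)}),v-y^{(j)}\rangle+K^{-2}.$$
Summing over $j$ and using $\|v\|_2^2\le|Z|$ gives
$$\frac1J\sum_{j=1}^J\langle F_k(y^{(j)}),v-y^{(j)}\rangle\le\frac1K\qquad\text{for all }v\in[0,1]^Z.\tag{8}$$

> **Algorithm 1: A Decentralized Forecasting Algorithm for Player $i$**
>
> For $k=1,\dots,K$:
>
> 1. Form $\hat P_k$ and $b_k$ by (5).
> 2. Compute the list (7). Draw $j$ uniformly from $[J]$ and set $y_k=y^{(j)}$.
> 3. Set $\hat\rho_k=B_k(y_k)$. Play $\pi^{\hat\rho_k}$ for $H$ steps and record all transitions.
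> 4. Let $z_k$ and $r_k$ be the pair and the reward at the last step. Give the regression the input $(\hat\rho_k,z_k)$ and the target $\xi_k=r_k-y_k(z_k)$.

Apart from its $H$ steps of play, an episode requires $\mathrm{poly}(|Z|,K)$ arithmetic operations and linear programs in $|Z|$ variables.

## V. Polynomial-Time Convergence Rate Using the Nikaido–Isoda Gap Against Polynomial Deviations

Let $\rho_i^k\in\mathcal X_i$ be the *true* occupancy measure of the policy that player $i$ uses in episode $k$, and let $\boldsymbol\rho^k=(\rho_1^k,\dots,\rho_n^k)$.

**Definition 2.** The Nikaido–Isoda function is $\Psi(\boldsymbol\rho',\boldsymbol\rho)=\sum_i\langle\rho_i'-\rho_i,v_i(\rho_{-i})\rangle$. The averaged gap of degree $d$ is
$$\mathrm{Gap}_K(d,\Lambda)=\sup_{\phi_i\in\Phi_i(d,\Lambda),\ i\in[n]}\ \frac1K\sum_{k=1}^K\Psi\big((\phi_1(\rho_1^k),\dots,\phi_n(\rho_n^k)),\boldsymbol\rho^k\big).$$

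**Theorem 1.** Let Assumptions 1 and 2 hold, and let each player $i$ run Algorithm 1 with $\beta_i\in[1/K,1]$. With probability at least $1-\gamma$, simultaneously for all $i$, $d\ge0$, $\Lambda\ge1$ and $\phi\in\Phi_i(d,\Lambda)$,
$$\frac1K\sum_{k=1}^K\langle\phi(\rho_i^k)-\rho_i^k,v_i(\rho_{-i}^k)\rangle\le C\iota_i^2\Big[\beta_i|Z_i|+\frac{\Lambda|Z_i|(|Z_i|^d+|S_i|)}{\beta_iK}+\Lambda\sqrt{\frac{(d+1)|S_i||Z_i|}K}+\frac{H|S_i||Z_i|}K\Big].\tag{9}$$
In particular, if $\beta_i=\min\{1,\sqrt{|S_i|/K}\}$, then $\mathrm{Gap}_K(d,\Lambda)$ is bounded by (2) for all $d$ and $\Lambda$.

When one degree $d\ge1$ is of interest, the choice $\beta_i=\min\{1,\sqrt{|Z_i|^d/K}\}$ gives the leading term $\Lambda|Z_i|^{1+d/2}/\sqrt K$.

*Proof.* Fix a player and drop its index. We may assume $|Z|\ge2$, since otherwise the left side of (9) is zero. We may also assume $d\le K$, since otherwise the right side exceeds one.

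Let $\mathcal F_k$ contain the joint history up to the start of episode $k$, together with all players' draws in step 2 of that episode. Write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. Given $\mathcal F_k$, the players' paths in the episode are independent.

Let $p_k$ be the conditional law of $z_k$. Let $v_k=v_i(\rho_{-i}^k)$, and let $\tilde v_k$ be $v_i$ evaluated at the conditional laws of the other players' last pairs. With $\delta_k=\tilde v_k-y_k\in[-1,1]^Z$, independence and mixing give
$$\mathbb E_k[\xi_k\mathbf 1\{z_k=z\}]=p_k(z)\delta_k(z),\qquad\|\tilde v_k-v_k\|_\infty\le\frac1K,\qquad\|p_k-\rho_k\|_1\le\frac2K.\tag{10}$$

For $\mu_k=\phi(\rho_k)\in\mathcal X$, decompose
$$\sum_k\langle\mu_k-\rho_k,v_k\rangle=\underbrace{\sum_k\langle\hat\rho_k-\rho_k,\tilde v_k\rangle}_{\text{Error}}+\underbrace{\sum_k\langle\mu_k-\hat\rho_k,\tilde v_k\rangle}_{\text{Regret}}+\underbrace{\sum_k\langle\mu_k-\rho_k,v_k-\tilde v_k\rangle}_{\text{Bias}}.$$
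By (10), $\text{Bias}\le2$. The other two terms require four lemmas, which are proved in Appendix A.

Let $Y_k$ be the sum of $\lambda_k$ over the $H$ pairs visited in episode $k$, counted with multiplicity. We measure how informative the episode is by
$$\chi_k=\mathbb E_k\min\{1,Y_k\},\qquad u_k=\chi_k+1/K.$$
Put $E=|S||Z|\iota^2$.

**Lemma 3.** With probability at least $1-\gamma/(4n)$, we have $\sum_ku_k\le CE$ and
$$(1-\lambda_k(z))\,D\big(\bar P_k(\cdot|z),P(\cdot|z)\big)\le\frac{\lambda_k(z)}{20000}\qquad\text{for all }k,z.\tag{11}$$

**Lemma 4.** If (11) holds, then for every $k$,
$$D(p_k,\hat\rho_k)+D(\rho_k,\hat\rho_k)\le Cu_k,\qquad\langle\hat\rho_k,b_k\rangle\le C(H+1/\beta)u_k.$$

**Lemma 5.** If (11) holds, then for every $k$ and every $\mu\in\mathcal X$ there is $\hat\mu\in\Delta(\hat P_k)$ with
$$4\|\mu-\hat\mu\|_1\le\langle\hat\mu,b_k\rangle+C\beta.$$

Write $\theta_k=\theta(\hat\rho_k)$, and for $x\in\mathbb R^Z$ define
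$$\Gamma_k(x)=\langle x,\delta_k\rangle-2\langle|x|,\theta_k\rangle.$$
This is the forecast error in direction $x$, less an allowance for rarely sampled coordinates. The function $\Gamma_k$ is positively homogeneous and $3$-Lipschitz in $\ell_1$.

**Lemma 6.** With probability at least $1-\gamma/(2n)$, for all $d\le K$ and all $w\in\mathcal W_d$,
$$\sum_k\Gamma_k(w(\hat\rho_k))\le\frac C\beta\Big(M_d\,\iota+\sum_kD(p_k,\hat\rho_k)\Big).$$

We now work on the events of Lemmas 3 and 6, which do not depend on $\phi$. By (3), Lemma 4 and the Cauchy–Schwarz inequality, $\text{Error}\le C\sqrt{KE}$.

To bound the Regret, let $\hat\mu_k$ be given by Lemma 5 for $\mu_k$. We have $|\hat\mu_k-\hat\rho_k|\le(\hat\mu_k-\hat\rho_k)+2\hat\rho_k$ and $\langle\hat\rho_k,\theta_k\rangle\le\beta|Z|$. Together with (6), these give
$$\begin{aligned}\langle\hat\mu_k-\hat\rho_k,\tilde v_k\rangle&=\Gamma_k(\hat\mu_k-\hat\rho_k)+\langle\hat\mu_k-\hat\rho_k,y_k\rangle+2\langle|\hat\mu_k-\hat\rho_k|,\theta_k\rangle\\&\le\Gamma_k(\hat\mu_k-\hat\rho_k)+\langle\hat\mu_k-\hat\rho_k,y_k+2\theta_k\rangle+4\beta|Z|\\&\le\Gamma_k(\hat\mu_k-\hat\rho_k)+\langle\hat\rho_k-\hat\mu_k,b_k\rangle+5\beta|Z|.\end{aligned}$$
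Replacing $\hat\mu_k$ by $\mu_k$ on the left side and inside $\Gamma_k$ costs at most $4\|\mu_k-\hat\mu_k\|_1$. By Lemma 5, the term $-\langle\hat\mu_k,b_k\rangle$ absorbs this cost up to $C\beta$. Hence
$$\langle\mu_k-\hat\rho_k,\tilde v_k\rangle\le\Gamma_k(\mu_k-\hat\rho_k)+\langle\hat\rho_k,b_k\rangle+C\beta|Z|.\tag{12}$$

Let $\Theta$ represent $\phi$. The test $w(\rho)=(\Theta\rho^{\otimes d}-\rho)/(2\Lambda)$ lies in $\mathcal W_d$. By (3),
$$\|\mu_k-\Theta\hat\rho_k^{\otimes d}\|_1\le\Lambda\|\rho_k^{\otimes d}-\hat\rho_k^{\otimes d}\|_1\le2\Lambda\sqrt{d\,D(\rho_k,\hat\rho_k)}.$$
Therefore
$$\Gamma_k(\mu_k-\hat\rho_k)\le2\Lambda\,\Gamma_k(w(\hat\rho_k))+6\Lambda\sqrt{d\,D(\rho_k,\hat\rho_k)}.$$
This step does not require $\Theta\hat\rho_k^{\otimes d}$ to be an occupancy measure. Summing (12) and applying Lemmas 3, 4 and 6, we obtain
$$\text{Regret}\le C\Big[\frac{\Lambda(M_d\,\iota+E)}\beta+\Lambda\sqrt{dKE}+\Big(H+\frac1\beta\Big)E+\beta|Z|K\Big].$$
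Adding the Error and the Bias and dividing by $K$ gives (9). A union bound over the players gives the stated probability.

Finally, take $\beta=\min\{1,\sqrt{|S|/K}\}$. If $K<|S|$, this player's term in (2) exceeds one. Otherwise, the second term in the bracket of (9) equals the first term in (2). It dominates the first term in the bracket. It also dominates the third, because
$$\frac{|Z|(|Z|^d+|S|)}{\sqrt{|S|}}\ge2|Z|^{1+d/2}\ge\sqrt{(d+1)|S||Z|}.$$
Summing over the players proves (2). ∎

Since $K=T/H$, the bound (2) is $\tilde O(\sqrt{\tau/T}+\tau^2/T)$ when the other parameters are fixed. A standard two-point argument shows that the first term cannot be improved, even for constant deviations.

**Proposition 2.** Let $T\ge\tau\ge1$. For every learning rule there is a two-player game that satisfies Assumptions 1 and 2, has $|S_i|,|A_i|\le2$, and in which the Nikaido–Isoda gap against fixed comparators, averaged over $T$ steps, has expectation at least $\frac1{16}\sqrt{\tau/T}$.

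## VI. Asymptotic Convergence to Exact Correlated Equilibria

Because Theorem 1 covers all degrees in one run, the restriction on deviations disappears in the limit.

**Definition 3** (see [9])**.** A probability measure $\sigma$ on $\prod_i\mathcal X_i$ is a *correlated equilibrium* if
$$\int\langle\phi(\rho_i)-\rho_i,v_i(\rho_{-i})\rangle\,d\sigma(\boldsymbol\rho)\le0\tag{13}$$
for every player $i$ and every Borel map $\phi:\mathcal X_i\to\mathcal X_i$.

In words, a mediator draws $\boldsymbol\rho\sim\sigma$ and privately recommends $\pi^{\rho_i}$ to player $i$. No player can gain by choosing another stationary policy after seeing its whole recommendation.

**Theorem 2.** Let Assumptions 1 and 2 hold. In phase $j=1,2,\dots$, let the players run Algorithm 1 afresh from their current states, with $K=2^j$, $\gamma=2^{-j}$ and $\beta_i=\min\{1,\sqrt{|S_i|/K}\}$. Let $\sigma_j$ be the empirical distribution of the profiles $\boldsymbol\rho^k$ of phase $j$. Almost surely, $\sigma_j$ converges in the weak topology to the set of correlated equilibria.

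*Proof.* By the Borel–Cantelli lemma, almost surely (9) holds in all but finitely many phases. Fix such an outcome. By compactness, it suffices to show that every weak limit point $\sigma$ of $(\sigma_j)$ satisfies (13).

First let $\phi\in\Phi_i(d,1)$. The integrand in (13) is continuous, and the right side of (9) tends to zero as $j\to\infty$. So (13) holds.

Next let $\phi$ be continuous, and let $\Pi$ be the Euclidean projection onto $\mathcal X_i$. With $\mathbf e_z$ denoting the basis vectors, define the Bernstein-type map $\phi_d(\rho)=\Theta\rho^{\otimes d}$ by
$$\Theta(z_1,\dots,z_d)=\phi\Big(\Pi\Big(\frac{\mathbf e_{z_1}+\dots+\mathbf e_{z_d}}d\Big)\Big).$$
Its columns lie in the convex set $\mathcal X_i$, so $\phi_d\in\Phi_i(d,1)$. We have $\phi_d(\rho)=\mathbb E\,\phi(\Pi\bar\rho)$, where $\bar\rho$ is the empirical law of $d$ independent samples from $\rho$. For $\rho\in\mathcal X_i$,
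$$\mathbb E\|\Pi\bar\rho-\rho\|_2^2\le\mathbb E\|\bar\rho-\rho\|_2^2\le1/d.$$
Since $\phi$ is bounded and uniformly continuous, $\phi_d\to\phi$ uniformly. So (13) holds for $\phi$.

Finally, a Borel map $\phi$ is a limit of continuous $\mathbb R^{Z_i}$-valued maps in $L^1$ of the $i$th marginal of $\sigma$. Composing these maps with $\Pi$ makes them $\mathcal X_i$-valued and preserves the convergence. Thus (13) holds for every Borel map. ∎

## VII. Conclusion

We strengthened the averaged Nikaido–Isoda guarantee of [1] from fixed comparators to polynomial deviations of every degree. The result holds under weaker assumptions on the chains, has the optimal exponent in the number of time steps, and yields exact correlated equilibria in the limit.

We do not claim that the powers of $|S_i|$ and $|A_i|$ are optimal. Smaller powers are known for fixed comparators in episodic models [7]. It also remains to determine whether the dependence on $\Lambda$ can be made logarithmic, and whether the common clock can be removed as in [3].

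## Appendix A: Proofs of the Lemmas for Theorem 1

We use a standard Freedman-type inequality. If $X_k$ is $\mathcal F_{k+1}$-measurable and $|X_k|\le1/\eta$, then with probability at least $1-e^{-\ell}$,
$$\sum_k(X_k-\mathbb E_kX_k)\le\eta\sum_k\mathbb E_kX_k^2+\ell/\eta.\tag{14}$$
Indeed, $e^x\le1+x+x^2$ for $x\le1$, so $\exp\sum_k(\eta X_k-\eta\mathbb E_kX_k-\eta^2\mathbb E_kX_k^2)$ has mean at most one. Markov's inequality then gives (14).

### Proof of Lemma 1

We may take $c(z)=D(Q(\cdot|z),Q'(\cdot|z))$. Let $Y=\sum_{j\le t}c(z_j)$. Stop the path just after the first pair $z_j$ for which $c(z_1)+\dots+c(z_j)>\frac12$, before the transition out of $z_j$. If there is no such pair, keep the whole path.

Let $q,q'$ be the two laws of the resulting path $\omega$. Let $X(\omega)$ be the sum of $c$ over the transitions carried out in $\omega$. Then $X\le\min\{\frac12,Y\}$.

Since $\sum_{s'}\sqrt{Q(s'|z)Q'(s'|z)}=1-c(z)/2$, dividing $\sqrt{QQ'}$ by $1-c/2$ defines a third kernel on the pairs with $c\le\frac12$. The probabilities of the paths $\omega$ under this kernel sum to one:
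$$\sum_\omega\frac{\sqrt{q(\omega)q'(\omega)}}{R(\omega)}=1.$$
Here $R$ is the product of $1-c/2$ over the transitions in $\omega$, so $R\ge1-X/2\ge\frac34$. Using $\sqrt{qq'}\le\frac32q+\frac12(\sqrt q-\sqrt{q'})^2$, we get
$$D(q,q')=2\sum_\omega\sqrt{qq'}\Big(\frac1R-1\Big)\le\frac43\sum_\omega\sqrt{qq'}\,X\le2\,\mathbb E_{\mathbf Q}X+\frac13D(q,q').$$
Hence $D(q,q')\le3\,\mathbb E_{\mathbf Q}X$.

The completions of a stopped path $\omega$ contribute at most $q(\omega)+q'(\omega)$ to $D(\mathbf Q,\mathbf Q')$, and $q+q'\le3q+2(\sqrt q-\sqrt{q'})^2$. Therefore
$$D(\mathbf Q,\mathbf Q')\le2D(q,q')+3\,\mathbf Q(Y>\tfrac12)\le12\,\mathbb E_{\mathbf Q}\min\{\tfrac12,Y\}.\qquad∎$$

### Proof of Lemma 2

For $w\in\mathcal W_d$, the number $\theta(\rho)(z)\,w(\rho)(z)$ is the inner product of the parameter $(W,c)$ with the feature vector
$$\psi(\rho,z)=\theta(\rho)(z)\,\big(\mathbf e_z\otimes\rho^{\otimes d},\ \rho(z)\big)\in\mathbb R^{M_d},\qquad\|\psi\|_2^2\le2.$$
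On the feature vector $\psi_k$, the Vovk–Azoury–Warmuth forecaster predicts
$$\psi_k^\top\Big(I+\sum_{j\le k}\psi_j\psi_j^\top\Big)^{-1}\sum_{j<k}\xi_j\psi_j.$$
By [27, Theorem 11.8], its cumulative square loss exceeds that of any fixed parameter $(W,c)$ by at most $\|(W,c)\|_2^2+M_d\ln(1+2K)$. This is at most $CM_d\iota$. Clipping the predictions to $[-1,1]$ does not increase the loss.

Run one clipped forecaster for each $d=0,\dots,K$, and let $f_k$ be their exponentially weighted average with rate $1/8$. The square loss is $\frac18$-exp-concave on $[-1,1]$, so averaging adds at most $8\ln(K+1)$ to the regret [27, Section 3.3].

The displayed prediction is the last coordinate of $G(I+G)^{-1}(\xi_1,\dots,\xi_{k-1},0)^\top$, where $G$ is the $k\times k$ Gram matrix of the features. Its entries are
$$\langle\psi(\rho,z),\psi(\rho',z')\rangle=\theta(\rho)(z)\,\theta(\rho')(z')\big(\mathbf 1\{z=z'\}\langle\rho,\rho'\rangle^d+\rho(z)\rho'(z')\big).$$
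So evaluating $f_k$ takes $\mathrm{poly}(|Z|,K)$ operations. ∎

### Proof of Lemma 3

The successive transitions out of a pair $z$ can be read from an i.i.d. sequence with law $P(\cdot|z)$. By [29, Theorem 11.2.1], the empirical law $\bar P$ of its first $N$ terms satisfies
$$\Pr\big(\mathrm{KL}(\bar P\,\|\,P(\cdot|z))>x\big)\le(N+1)^{|S|}e^{-Nx}.$$
Take $x=2|S|\iota/N=m/(20000N)$, and apply a union bound over $z$ and $1\le N\le T$. Since $T+1\le e^\iota$, the failure probability is at most $|Z|Te^{-\iota}=\gamma/(8n)$. Outside this event, (11) follows from $D\le\mathrm{KL}$ and $1-\lambda_k=N_k/(N_k+m)$. It is trivial when $N_k(z)=0$.

For the sum of the $u_k$, put $x_k(z)=(N_{k+1}(z)-N_k(z))/(N_k(z)+m)$, so that $Y_k=m\sum_zx_k(z)$. Since $m\ge1$ and $\min\{1,x\}\le2\ln(1+x)$, telescoping gives
$$\sum_k\min\{1,Y_k\}\le2m\sum_z\sum_k\ln(1+x_k(z))\le2m|Z|\ln(1+T/m)\le CE.$$
Apply (14) to $-\min\{1,Y_k\}$ with $\eta=\frac12$ and $\ell=\iota$. Except with probability $e^{-\iota}\le\gamma/(8n)$,
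$$\sum_k\chi_k\le2\sum_k\min\{1,Y_k\}+4\iota\le CE.\qquad∎$$

The next two proofs concern a single episode, so we drop the index $k$. By (11) and the convexity of $D$,
$$D\big(\hat P(\cdot|z),P(\cdot|z)\big)\le3\lambda(z).\tag{15}$$

### Proof of Lemma 4

If $\chi>1/16$, both claims follow from $D\le2$ and $b\le4H$. Assume $\chi\le1/16$. Let $\pi=\pi^{\hat\rho}$, let $\nu$ be the stationary law of $P^\pi$, and put $\varepsilon=1/40$.

*Step 1: the two chains are close until the first restart.* In the estimated chain, call a step *marked* if it is a restart. In the true chain, mark a step taken from $z$ with probability $\lambda(z)$, without affecting the motion. Killing each chain at its first mark gives the kernels
$$(1-\lambda)\bar P+\lambda\mathbf e_\dagger\qquad\text{and}\qquad(1-\lambda)P+\lambda\mathbf e_\dagger,$$
where $\dagger$ is an absorbing state. By (11), their rows at $z$ satisfy $D\le\lambda(z)/20000$.

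The expected sum of $\lambda$ along a killed path equals the probability of being killed, so it is at most one. Lemma 1 and (3) show that, from any common start and over any finite horizon, the two killed paths are within total variation $\sqrt{12/20000}\le\varepsilon$.

*Step 2: the estimated chain mixes.* Started at $s^\circ$, the true chain has a mark in its first $2h$ steps with probability at most $\chi$. After $h$ steps, its laws from any two starts are within total variation $2\varepsilon$. Hence, from any start, it has a mark in steps $h+1,\dots,2h$ with probability at most $\chi+2\varepsilon$.

Fix a start $s$. Define a hybrid chain that moves as the true chain, with one exception: if its first mark occurs within the first $h$ steps, that step leads to $s^\circ$. Steps $h+1,\dots,2h$ of the hybrid follow $P^\pi$, so its law after $2h$ steps is within $\varepsilon$ of $\nu$.

Use Step 1 to couple the estimated and hybrid chains up to the first mark. If they agree and this mark occurs within $h$ steps, both chains are then at $s^\circ$, and we couple them once more in the same way. Their states after $2h$ steps can differ only in the following cases:

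- One of the two couplings fails. This has probability at most $2\varepsilon$.
- The first mark falls in steps $h+1,\dots,2h$. This has probability at most $\chi+2\varepsilon$.
- A second mark occurs between the restart and step $2h$. This has probability at most $\chi$.

Every row of $(\hat P^\pi)^{2h}$ is therefore within $5\varepsilon+2\chi\le\frac14$ of $\nu$. So $(\hat P^\pi)^{2h}$ contracts total variation by a factor $\frac12$.

Let $\hat p_t$ be the law of the $t$th pair of the estimated chain started at $s^\circ$. Since the state marginal of $\hat\rho$ is stationary for $\hat P^\pi$, the choice of $L$ gives
$$\|\hat p_t-\hat\rho\|_1\le2/K\qquad\text{for }t>L.\tag{16}$$

*Step 3: change of measure.* Let $\mathbf P$ and $\hat{\mathbf P}$ be the laws of the episode under $P$ and $\hat P$. By (15) and Lemma 1, $D(\mathbf P,\hat{\mathbf P})\le36\chi$. In particular, $D(p,\hat p_H)\le36\chi$. Together with (3), (10), (16) and the triangle inequality for $\sqrt D$, this proves the first claim.

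For the second claim, let $g=\min\{1,\lambda/\beta\}$, so that $b=8Lg$. Let $G$ be the sum of $g$ over the last $L$ pairs of the episode. Then
$$0\le G\le\min\{L,Y/\beta\}\le(H+1/\beta)\min\{1,Y\}.$$
By (16) and (4),
$$L\langle\hat\rho,g\rangle\le\mathbb E_{\hat{\mathbf P}}G+\frac{2L}K\le2\,\mathbb E_{\mathbf P}G+72L\chi+\frac{2L}K\le C\Big(H+\frac1\beta\Big)u.\qquad∎$$

### Proof of Lemma 5

Let $\hat\mu$ be any stationary state-action law of $\pi^\mu$ under $\hat P$. Then $\hat\mu\in\Delta(\hat P)$. Let $U=\{z:\lambda(z)>\beta\}$, and let $Q$ be the kernel that equals $\hat P$ on $U$ and $P$ elsewhere.

Run $\pi^\mu$ for $L$ transitions, starting from the state marginal of $\hat\mu$. Denote the path laws under $\hat P,Q,P$ by $\hat{\mathbf P},\mathbf Q,\mathbf P$, and put $x=L\sum_{z\notin U}\hat\mu(z)\lambda(z)$.

Under $\hat{\mathbf P}$, every pair has law $\hat\mu$. So Lemma 1, (15) and (3) give $\|\hat{\mathbf P}-\mathbf Q\|_1\le12\sqrt x$. The laws $\mathbf Q$ and $\mathbf P$ agree on paths that avoid $U$, and hence
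$$\|\mathbf Q-\mathbf P\|_1\le2\,\mathbf Q(\text{the path visits }U)\le2L\hat\mu(U)+12\sqrt x.$$

Under $\hat{\mathbf P}$, the law of the final state is the state marginal of $\hat\mu$. Under $\mathbf P$, it is within $2/K$ in $\ell_1$ of the state marginal of $\mu$. The measures $\mu$ and $\hat\mu$ use the same policy, and $24\sqrt x\le2x/\beta+72\beta$. Therefore
$$\|\mu-\hat\mu\|_1\le2L\hat\mu(U)+24\sqrt x+\frac2K\le H\big\langle\hat\mu,\min\{1,\lambda/\beta\}\big\rangle+72\beta+\frac2K.$$
Multiplying by $4$ and using $1/K\le\beta$ finishes the proof. ∎

### Proof of Lemma 6

Write $D_k=D(p_k,\hat\rho_k)$. For $x\in[-1,1]^Z$, define
$$G_k(x)=\xi_k^2-(\xi_k-x(z_k))^2=2\xi_kx(z_k)-x(z_k)^2.$$

*Step 1: from samples to the planned occupancy measure.* Let $x_k\in[-1,1]^Z$ be $\mathcal F_k$-measurable. We claim that, with probability at least $1-2e^{-\ell}$,
$$\Big|\sum_kG_k(x_k)-\sum_k\langle\hat\rho_k,2x_k\delta_k-x_k^2\rangle\Big|\le\frac12\sum_k\langle\hat\rho_k,x_k^2\rangle+40\sum_kD_k+72\ell.\tag{17}$$
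By (10), $\mathbb E_kG_k(x_k)=\langle p_k,2x_k\delta_k-x_k^2\rangle$. Also $|G_k(x_k)|\le3|x_k(z_k)|$. Applying (14) to $\pm G_k(x_k)$ with $\eta=1/72$, and then (4), gives
$$\Big|\sum_k\big(G_k(x_k)-\mathbb E_kG_k(x_k)\big)\Big|\le\frac18\sum_k\langle p_k,x_k^2\rangle+72\ell\le\frac14\sum_k\big(\langle\hat\rho_k,x_k^2\rangle+D_k\big)+72\ell.$$
With $a=|\sqrt{p_k}-\sqrt{\hat\rho_k}|$, we have $|p_k-\hat\rho_k|\le2a\sqrt{\hat\rho_k}+a^2$. Hence
$$|\langle p_k-\hat\rho_k,2x_k\delta_k-x_k^2\rangle|\le3\big\langle|x_k|,2a\sqrt{\hat\rho_k}+a^2\big\rangle\le\frac14\langle\hat\rho_k,x_k^2\rangle+39D_k.$$
The last two displays imply (17).

*Step 2: the regression gains little over the zero predictor.* Let $\bar f_k=f_k(\hat\rho_k,\cdot)$ and
$$X_k=\langle\hat\rho_k,\bar f_k\delta_k\rangle=\langle F_k(y_k),\tilde v_k-y_k\rangle\in[-1,1].$$
Let $\mathcal G_k$ contain the joint history up to the start of episode $k$ and the *other* players' draws in that episode. Both $\tilde v_k$ and the list (7) are $\mathcal G_k$-measurable, and the player's own draw is independent of $\mathcal G_k$. So (8) gives $\mathbb E[X_k|\mathcal G_k]\le1/K$.

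The variable $X_k$ is $\mathcal G_{k+1}$-measurable, and $e^{x-x^2}\le1+x$ for $x\ge-\frac12$. Therefore
$$\mathbb E\exp\sum_k\Big(\frac{X_k}4-\frac{X_k^2}{16}\Big)\le\Big(1+\frac1{4K}\Big)^K\le e^{1/4}.$$
Jensen's inequality gives $X_k^2\le\langle\hat\rho_k,\bar f_k^2\rangle$. By Markov's inequality, except with probability $e^{-\iota}$,
$$\sum_k\big\langle\hat\rho_k,2\bar f_k\delta_k-\tfrac12\bar f_k^2\big\rangle\le\sum_k\big(2X_k-\tfrac12X_k^2\big)\le2+8\iota.$$
Combine this with (17) for $x_k=\bar f_k$ and $\ell=\iota$. Except with probability $3e^{-\iota}$,
$$\sum_kG_k(\bar f_k)\le40\sum_kD_k+C\iota.\tag{18}$$

*Step 3: no test gains much more.* For each $d\le K$, take a grid of mesh $1/(K|Z|)$ in the parameter cube of $\mathcal W_d$. It has $(K|Z|+1)^{M_d}\le e^{M_d\iota}$ points. For each grid test $w$, write $w_k=w(\hat\rho_k)$ and apply (17) with $x_k=\theta_kw_k$ and $\ell=3M_d\iota$. The total failure probability is at most $2(K+1)e^{-2\iota}\le e^{-\iota}$.

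Lemma 2 states that $\sum_kG_k(x_k)\le\sum_kG_k(\bar f_k)+CM_d\iota$. With (17) and (18), this gives
$$\sum_k\big\langle\hat\rho_k,2x_k\delta_k-\tfrac32x_k^2\big\rangle\le80\sum_kD_k+CM_d\,\iota.\tag{19}$$
Since $\hat\rho_k\theta_k=\beta(1-\theta_k)$, $|\delta_k|\le1$ and $|w_k|\le1$, we have
$$\langle\hat\rho_k,x_k\delta_k\rangle\ge\beta\big(\langle w_k,\delta_k\rangle-\langle|w_k|,\theta_k\rangle\big),\qquad\langle\hat\rho_k,x_k^2\rangle\le\beta\langle|w_k|,\theta_k\rangle.$$
So the left side of (19) is at least $2\beta\sum_k\Gamma_k(w_k)$. This proves the lemma for grid tests.

Rounding any other test to the grid changes each $w_k$ by at most $1/K$ in $\ell_1$, and hence changes $\sum_k\Gamma_k(w_k)$ by at most $3$. The overall failure probability is at most $4e^{-\iota}\le\gamma/(2n)$. ∎

## Appendix B: Proofs of Propositions 1 and 2

### Proof of Proposition 1

The case $d=0$ is immediate, so let $d\ge1$ and drop the player index. The occupancy measure $\rho^\circ$ of the uniform policy has all entries at least $\kappa=\alpha/|A|^2$, so $\kappa\le1$. Let $\Pi_0$ be the orthogonal projection onto the affine space defined by the equality constraints of $\mathcal X$.

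For a probability vector $\rho$ on $Z$, the vector $x=\Pi_0\rho-\rho^\circ$ satisfies $\|x\|_2\le\sqrt2$. Hence $\rho^\circ+tx\in\mathcal X$ whenever $|t|\le\kappa/\sqrt2$. For each sign vector $g$, the polynomial $t\mapsto\langle g,\phi(\rho^\circ+tx)\rangle$ is bounded by one on that interval.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $(2t)^d$ at any $t\ge1$. After rescaling, we obtain
$$\|\phi(\Pi_0\rho)\|_1\le R:=(2\sqrt2/\kappa)^d.$$

Using $\sum_z\rho(z)=1$, write $\phi(\Pi_0\rho)=\Theta\rho^{\otimes d}$ on the simplex, with $\Theta$ symmetric in its $d$ arguments. This agrees with $\phi$ on $\mathcal X$. The polarization identity reads
$$\Theta(z_1,\dots,z_d)=\frac1{d!}\sum_{I\subseteq[d]}(-1)^{d-|I|}\,\Theta\Big(\sum_{j\in I}\mathbf e_{z_j}\Big)^{\otimes d}.$$
By homogeneity, each summand has $\ell_1$ norm at most $d^dR$. Every column therefore has norm at most $2^dd^dR/d!\le(2e)^dR\le(16/\kappa)^d$. ∎

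### Proof of Proposition 2

Let $\varepsilon=\frac18\sqrt{\tau/T}$. Player 2 has one action and states $\{0,1\}$, and starts at $0$. At each step, with probability $1-e^{-1/\tau}$, its state is redrawn from $\mathrm{Bernoulli}(\frac12\pm\varepsilon)$. Otherwise the state is unchanged. Player 1 has one state, actions $\{0,1\}$, and reward $\mathbf 1\{a_1=s_2\}$. Both choices of sign satisfy Assumptions 1 and 2.

The averaged gap equals $2\varepsilon$ times the average probability that player 1 assigns to its worse action. Its play is a function of its private randomness and of the times and values of the redraws. The expected number of redraws is at most $T/\tau$. So the Kullback–Leibler divergence between the two models is at most
$$\frac T\tau\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{16\varepsilon^2T}\tau=\frac14.$$
By Pinsker's inequality, their total variation distance is below $\frac12$. In one of the two models, the worse action therefore has expected average probability at least $\frac14$. The expected gap in that model is at least $\varepsilon/2=\frac1{16}\sqrt{\tau/T}$. ∎
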